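# Collective Reversal of Weighted Ensembles of Short Rules over Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many features must be fixed, at values common to all observations, in order to reverse almost an entire class of a weighted rule ensemble. Suppose that the $n$ features are independent, that each rule has at most $d$ tests for a fixed $d\ge2$, and that the ensemble classifies at least one observation. For large $n$ and $e^{-n}\le\varepsilon\le 1/4$, we show that fixing

$$O_d\left(\Big(\frac{n^d\,h}{\ln(en/h)}\Big)^{1/(d+1)}\right),\qquad h=\ln(1/\varepsilon),$$

features sends a random observation into a single class with probability at least $1-\varepsilon$. The bound does not depend on the number of rules, their weights or the marginal distributions. It is tight up to a factor depending on $d$, already for majority vote forests on uniform binary data. The class cannot be prescribed in advance, and the proof is existential. Its main tool is a new moment inequality for functions of low order.

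## 1 Introduction

Let $\mathbf x\in\{0,1\}^n$ be an observation. A *rule* $r$ is a conjunction of tests on individual features, and its *length* is the number of these tests. We write $r(\mathbf x)=1$ if all of them hold and $r(\mathbf x)=0$ otherwise. Following Bonates and Morais Neto, a *weighted rule ensemble* $F=(R,w)$ gives each rule of a finite set $R$ a weight $w(r)\ge0$ and a class $\operatorname{sign}(r)\in\{-1,+1\}$. Its decision $F(\mathbf x)$ is the sign of

$$\Delta(\mathbf x)=\sum_{r\in R}w(r)\operatorname{sign}(r)\,r(\mathbf x),$$

where the value $0$ leaves $\mathbf x$ unclassified. A majority vote of decision trees of depth $d$ is such an ensemble, with unit weights and rules of length at most $d$.

A *patch* $\rho$ assigns values to a set $S(\rho)$ of features, and its size is $|\rho|=|S(\rho)|$. We denote by $\mathbf x^\rho$ the result of overwriting these features of $\mathbf x$. This paper determines, for rules of bounded length and independent features, the worst-case order of the smallest patch that reverses nearly all observations of one of the two classes.

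Section 2 states the problem and the main theorem, and Section 3 reviews related work. Section 4 proves a moment inequality, from which Sections 5 and 6 derive the upper and lower bounds. Section 7 treats finite data sets and examines the hypotheses, and Section 8 concludes.

## 2 Collective Reversal

Bonates and Morais Neto study the fewest feature changes that reverse one observation, with personalized therapy as a motivation. They close by suggesting a second problem, in which features are fixed so as to reverse a whole set of observations. This corresponds to one treatment for all patients.

It is not evident that the second problem has useful solutions. Different observations may need unrelated changes, and a change that helps one may harm another. We therefore ask: *does every ensemble of short rules have a small patch that reverses one of its classes, and how small?*

**Definition 2.1 (Collective Reversal)** *Let $\mathbf X$ be a random observation. A patch $\rho$ reverses class $c$ up to $\varepsilon$ if*

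$$\Pr\big(F(\mathbf X)=c,\ F(\mathbf X^\rho)\ne-c\big)\le\varepsilon .$$

For $1\le h\le n$, put

$$\kappa(h)=\Big(\frac{n^d\,h}{\ln(en/h)}\Big)^{1/(d+1)}.$$

**Theorem 2.2** *For every $d\ge2$ there are $C,\tau,n_0>0$ such that the following holds for $n\ge n_0$, $e^{-n}\le\varepsilon\le1/4$ and $h=\ln(1/\varepsilon)$.*

*(a) Let $F$ have rules of length at most $d$ and $\Delta\not\equiv0$, and let $\mathbf X$ have independent features. There are a class $c$ and a patch $\rho$ with $|\rho|\le C\kappa(h)$ such that $F(\mathbf X^\rho)=-c$ with probability at least $1-\varepsilon$. In particular, $\rho$ reverses class $c$ up to $\varepsilon$.*

*(b) There is a majority vote forest of depth $d$ such that, for $\mathbf X$ uniform on $\{0,1\}^n$, both classes have probability at least $1/3$ and no patch of size at most $\tau\kappa(h)$ reverses either class up to $\varepsilon$.*

For constant $\varepsilon$ the answer is thus $\Theta\big((n^d/\ln n)^{1/(d+1)}\big)$.

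We prove (a), with the same constant, for features ranging over arbitrary finite sets and arbitrary tests on single features. This covers numerical features as well, since finitely many tests cut each range into finitely many cells.

## 3 Review of Previous Work

Bonates and Morais Neto prove that reversing one observation optimally is NP-hard. Optimization models for groups of observations appear in (Carrizosa, Ramírez-Ayerbe, and Romero Morales 2024; Lodi and Ramírez-Ayerbe 2024), and patches for image classifiers are found experimentally in (Brown et al. 2017). These works concern computing a modification, whereas we bound its size.

If the changes may depend on the observation and both classes have constant probability, then $O(\sqrt{nh})$ changes suffice by concentration of measure (McDiarmid 1989; Diochnos, Mahloujifar, and Mahmoody 2018). Theorem 2.2 quantifies the additional cost of a common modification. The influential coalitions of (Kahn, Kalai, and Linial 1988) also choose their values after seeing the other features, unless the function is monotone.

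Our classifiers are polynomial threshold functions of degree $d$. Fixing a few variables typically makes such a function nearly constant or leaves it with small influences (Harsha, Klivans, and Meka 2009; Ben-Eliezer, Lovett, and Yadin 2009), but the second alternative gives no patch. The random restrictions of (Kabanets, Kane, and Lu 2017) make it nearly constant by fixing most of the variables. We know of no earlier determination of the patch size for any $d\ge2$.

The closest relative of our inequality is a discrepancy theorem, due to Erdős and Spencer (1974) for graphs and to Kang, Patel, and Regts (2016) for hypergraphs. For $k$ at least a suitable multiple of $\ln n$, every $\pm1$ coloring of the $d$-subsets of an $n$-set has imbalance $\Omega_d\big(k^{(d+1)/2}\sqrt{\ln(n/k)}\big)$ on some set of at most $k$ points. We use their idea of gaining a logarithm by selecting the best $k$ indices. Our setting adds arbitrary weights, arbitrary marginals and small error probabilities. We must also control the fluctuations that the patch itself creates.

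## 4 A Moment Inequality for Patches

In this section we bound the moments of a function of low order by the largest mean that a small patch can give it. Here and in Section 5, the features are independent and have arbitrary finite ranges. The letter $C$ denotes constants depending only on $d$, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

A function has *order at most $d$* if it is a sum of functions of at most $d$ features each, as $\Delta$ is. Let $\mathbb E_i$ average over feature $i$. The Hoeffding decomposition of such a function is

$$f=\sum_{|I|\le d}f_I,\qquad f_I=\prod_{i\in I}(1-\mathbb E_i)\prod_{i\notin I}\mathbb E_i\,f .$$

The component $f_I$ depends only on the features in $I$, and $\mathbb E_if_I=0$ for $i\in I$. We write $f^{=j}$ and $f^{\ge j}$ for the sums over $|I|=j$ and $|I|\ge j$. Define

$$f[\rho]=\mathbb E f(\mathbf X^\rho)=\sum_{I\subseteq S(\rho)}f_I(\rho),\qquad N_k(f)=\max_{|\rho|\le k}|f[\rho]| .$$

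If the patches $\rho_1,\dots,\rho_t$ have disjoint domains, this formula shows that

$$s\mapsto f\Big[\bigcup_{l:\,s_l=1}\rho_l\Big],\qquad s\in\{0,1\}^t,\tag{1}$$

is a multilinear polynomial of degree at most $d$.

**Lemma 4.1** *Let $f$ have order at most $d$ and let $k\ge d$ be an integer. Then (i) $N_k(f^{=j})\le CN_k(f)$ for every $j$, and (ii) $|f[\rho]|\le C(1+|\rho|/k)^dN_k(f)$ for every patch $\rho$.*

**Proof** For (i), let $|\rho|\le k$ and keep each assignment of $\rho$ independently with probability $s$. The resulting expected value of $f[\cdot]$ is $\sum_js^jf^{=j}[\rho]$. This polynomial is bounded by $N_k(f)$ on $[0,1]$, so its coefficients are bounded by $CN_k(f)$.

For (ii), split $\rho$ into $t\le1+2d|\rho|/k$ pieces of size at most $\lfloor k/d\rfloor$. The polynomial (1) has at most $(t+1)^d$ coefficients. Each is an alternating sum of at most $2^d$ values of $f[\cdot]$ at patches of size at most $k$. ∎

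We next study multilinear forms in random signs. For a vector $u$, let $|u|_0$ be its number of nonzero entries and let $|u|_1,|u|_2$ be its usual norms. Call $u$ *$k$-sparse* if its entries lie in $\{-1,0,1\}$ and $|u|_0\le k$. For a $j$-linear form $A$, let $M_k(A)$ be the maximum of $|A|$ over $k$-sparse arguments. Splitting the arguments gives, for all vectors with entries in $\{-1,0,1\}$,

$$|A(u^1,\dots,u^j)|\le M_k(A)\prod_i\lceil|u^i|_0/k\rceil .\tag{2}$$

The symbols $\xi,\xi',\xi^i$ denote independent uniform sign vectors. A *$\delta$-thinned* vector $\sigma$ has independent entries, equal to $+1$ and $-1$ with probability $\delta/2$ each and to $0$ otherwise. If $\mathbb E|\sigma|_0=k$, then $\mathbb Ee^{|\sigma|_0}\le e^{2k}$, and hence

$$\Pr(|\sigma|_0>2k+s)\le e^{-s},\qquad \big\|\lceil|\sigma|_0/k\rceil\big\|_q\le3+q/k .\tag{3}$$

We use Khintchine's inequality in the form $\|\langle b,\xi\rangle\|_q\le\sqrt q\,|b|_2$ for $q\ge2$. The following lemma says that thinning can be compensated by taking a higher moment.

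**Lemma 4.2** *Let $q\ge2$ and $0<\delta\le1$, let $\sigma$ be $\delta$-thinned, and let $b$ be a bounded random vector independent of $\xi$ and $\sigma$. Then $\|\langle b,\xi\rangle\|_q\le e^2\|\langle b,\sigma\rangle\|_{q/\delta}$.*

**Proof** Put $Q=q/\delta$. Since $Q\ge q$, conditioning reduces the claim to deterministic $b$.

As in (Montgomery-Smith 1990), we first find a vector $u$ with entries in $[-1,1]$ such that $|u|_2^2\le q$ and $\|\langle b,\xi\rangle\|_q\le\langle b,u\rangle$. If $|b|_0\le q$, take $u_i=\operatorname{sign}(b_i)$. Otherwise take $u_i=\operatorname{sign}(b_i)\min(1,|b_i|/\lambda)$, with $\lambda>0$ chosen so that $|u|_2^2=q$. Then

$$\|\langle b,\xi\rangle\|_q\le\lambda\sqrt q\,|u|_2+|b-\lambda u|_1=\lambda q+\langle b-\lambda u,u\rangle=\langle b,u\rangle .$$

Now set

$$\Lambda=\prod_i\Big(1-|u_i|+\frac{2|u_i|}{\delta}\,\mathbf 1[\sigma_iu_i>0]\Big)\ge0 .$$

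Direct computation gives $\mathbb E\Lambda=1$, $\mathbb E\Lambda\sigma=u$ and $\mathbb E\Lambda^2=\prod_i\big(1+u_i^2(2/\delta-1)\big)\le e^{2Q}$. Jensen's inequality under the density $\Lambda$ yields $\mathbb E\Lambda^{Q/(Q-1)}\le(\mathbb E\Lambda^2)^{1/(Q-1)}$, so $\|\Lambda\|_{Q/(Q-1)}\le e^2$. Apply Hölder's inequality to $\langle b,u\rangle=\mathbb E\Lambda\langle b,\sigma\rangle$. ∎

Let $A$ have $j\le d$ arguments, of dimensions $n_1,\dots,n_j\ge k$. Apply Lemma 4.2 to each argument in turn, with $\delta=k/n_i$, and then use (2) and (3). This gives

$$\|A(\xi^1,\dots,\xi^j)\|_q\le CM_k(A)\qquad\text{if } q\ge2\text{ and } q\prod_i\frac{n_i}{k}\le5k .\tag{4}$$

For bilinear forms, the range of $q$ can be enlarged by a logarithm.

**Lemma 4.3** *Let $B$ be an $n\times n$ matrix and let $1\le k\le n$ be an integer. Put $\delta=k/n$ and $L=\ln(e/\delta)$. If $2\le q\le k\delta^2L$, then $\|\langle B\xi,\xi'\rangle\|_q\le CM_k(B)$.*

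**Proof** Assume $M_k(B)\le1$, a property preserved when rows or columns are replaced by zeros. If $\delta>1/50$, then $L<5$ and (4) applies, so let $\delta\le1/50$. Since $\delta L\le1$, we have $qn\le k^2$ and $k\ge1/\delta$. In particular, $e^{-k}\le\delta$.

*Step 1: discarding rows and columns.* Any set of at most $2k/\sqrt\delta$ rows, or columns, contributes at most $C$ to the norm. This follows from (4), after padding with zeros if needed, because $2q\delta^{-3/2}\le2k\sqrt\delta L\le5k$. We replace three such sets by zeros.

Put $\beta=1/k$. There cannot be $k$ entries $B_{i_lj_l}$, in distinct rows and columns, that exceed $\beta$ in absolute value. Otherwise the $k$-sparse vectors given by $u_{j_l}=\xi_l$ and $v_{i_l}=\xi_l\operatorname{sign}(B_{i_lj_l})$ would satisfy $\mathbb E\langle Bu,v\rangle>1$. Discard the rows and columns of a maximal family of such entries. All entries now have absolute value at most $\beta$.

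Let $\sigma$ be $\delta$-thinned. When $|\sigma|_0\le3k$, inequality (2) shows that fewer than $k$ entries of $B\sigma$ exceed $3\beta$ in absolute value. By (3),

$$\sum_i\Pr\big(|(B\sigma)_i|>3\beta\big)\le k+ne^{-k}\le2k .$$

Discard the rows for which this probability exceeds $\sqrt\delta$.

*Step 2: the remaining rows are short.* Let $b$ be a row and let $Z=\sum_jb_j\sigma_j$. By Lévy's inequality, in any ordering of the terms, some partial sum exceeds $3\beta$ in absolute value with probability at most $2\sqrt\delta\le e^{-L/4}$.

We use the stopping argument of (Kahane 1985). Add the terms one at a time, and restart the sum whenever its absolute value exceeds $3\beta$. At that moment its absolute value is at most $4\beta$. The event $|Z|>4\beta l$ therefore requires $l$ restarts, and has probability at most $e^{-lL/4}$.

With $\theta=L/(32\beta)$, it follows that $\Pr(\theta|Z|>L/8+s)\le e^{-2s}$ for $s\ge0$. Hence $\mathbb Ee^{\theta Z}\le2e^{L/8}\le e^L$. On the other hand, since $\delta\theta^2\beta^2\le2$,

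$$\mathbb Ee^{\theta Z}\ge\prod_j\big(1+\delta\theta^2b_j^2/2\big)\ge\exp\big(\delta\theta^2|b|_2^2/4\big).$$

Thus $|b|_2^2\le4096/(\delta Lk^2)$. Summing over the rows gives $\sum_{i,j}B_{ij}^2\le4096/q$.

*Step 3: concentration.* Consider the norm $\Phi(g)=\|\langle g,\xi'\rangle\|_q$. Step 2 and Khintchine's inequality give $\mathbb E\Phi(B\xi)\le64$. Therefore $G=\{z\in\{-1,1\}^n:\Phi(Bz)\le128\}$ has probability at least $1/2$.

If $u$ is $k$-sparse, the $k$ largest absolute entries of $Bu$ sum to at most $1$, so the others are at most $1/k$. Hence $\Phi(Bu)\le1+\sqrt{qn}/k\le2$. Writing $H$ for the Hamming distance from $\xi$ to $G$, we obtain

$$\Phi(B\xi)\le128+4\lceil H/k\rceil .$$

The bounded differences inequality (McDiarmid 1989) gives $\Pr(|H-\mathbb EH|\ge s)\le2e^{-2s^2/n}$. Together with $\Pr(H=0)\ge1/2$, this implies $\|H\|_q\le C\sqrt{nq}\le Ck$. We conclude that $\|\langle B\xi,\xi'\rangle\|_q=\|\Phi(B\xi)\|_q\le C$. ∎

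We can now prove the inequality. Put $\psi(k)=k\,(k/n)^d\ln(en/k)$.

**Theorem 4.4** *Let $2\le d\le k\le n$ be integers, let $\mathbf X$ have independent features with finite ranges, and let $f$ have order at most $d$. If $2\le q\le\psi(k)$, then*

$$\|f(\mathbf X)\|_q\le C\max_{|\rho|\le k}\big|\mathbb Ef(\mathbf X^\rho)\big| .$$

**Proof** By Lemma 4.1(i), we may assume that $f=f^{=j}$ with $1\le j\le d$. We reduce to multilinear forms by the usual decoupling and symmetrization (de la Peña and Giné 1999).

Assign the features independently and uniformly to groups $V_1,\dots,V_j$. Let $g$ be the sum of those $f_I$ for which $I$ meets every group. The average of $g$ over the assignments is $(j!/j^j)f$, so it suffices to bound $\|g(\mathbf X)\|_q$ for a fixed assignment. If $\rho|_J$ is the restriction of $\rho$ to the groups indexed by $J$, then

$$g[\rho]=\sum_{J\subseteq\{1,\dots,j\}}(-1)^{j-|J|}f[\rho|_J].$$

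By Lemma 4.1(ii), $N_{jk}(g)\le CN_k(f)$.

Let $\mathbf X'$ be an independent copy of $\mathbf X$. For the sets $I$ occurring in $g$, define

$$a_I=\sum_{U\subseteq I}(-1)^{|U|}f_I(\mathbf X_{I\setminus U},\mathbf X'_U),\qquad A(u)=\sum_Ia_I\prod_{i\in I}u_i .$$

We have $\mathbb E(a_I\mid\mathbf X)=f_I(\mathbf X)$, and exchanging $X_i$ with $X_i'$ negates exactly the $a_I$ with $i\in I$. Therefore

$$\|g(\mathbf X)\|_q\le\Big\|\sum_Ia_I\Big\|_q=\|A(\xi)\|_q .$$

Fix $\mathbf X$ and $\mathbf X'$. Then $A$ is a $j$-linear form with one argument for each group, and we pad each argument to dimension $n$.

Given $u\in\{-1,0,1\}^n$, exchange $X_i$ with $X_i'$ wherever $u_i=-1$. Let $\rho_J$ be the patch on the support of $u$ that takes the resulting values of $\mathbf X'$ in the groups indexed by $J$, and those of $\mathbf X$ in the other groups. Then $A(u)=\sum_J(-1)^{|J|}g[\rho_J]$. Consequently,

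$$M_k(A)\le2^jN_{jk}(g)\le CN_k(f).$$

Let $\delta$ and $L$ be as in Lemma 4.3. If $j<d$, then $q\delta^{-j}\le k\delta L\le k$, and (4) finishes the proof.

If $j=d$, use Lemma 4.2 to replace the first $d-2$ arguments by independent $\delta$-thinned vectors $\sigma^i$. The exponent becomes $Q=q\delta^{2-d}\le k\delta^2L\le k$. Given the $\sigma^i$, the remaining bilinear form has $M_k$ at most $M_k(A)\prod_i\lceil|\sigma^i|_0/k\rceil$, by (2). Apply Lemma 4.3 to it with exponent $Q$, and then apply (3). ∎

From now on $n$ is large, $\varepsilon$ and $h$ are as in Theorem 2.2, and

$$\kappa=\kappa(h),\qquad K=\min\{n,\lceil3\kappa\rceil\}.$$

Note that $d\le\kappa\le K\le4\kappa$. With $z=\ln(en/h)\ge1$, we have

$$\ln(en/\kappa)=1+\frac{z-1+\ln z}{d+1}\in\Big[\frac z{d+1},\,z\Big],$$

so $h/(d+1)\le\psi(\kappa)\le h$. On $(0,n]$, the ratio $\psi(k)/k^d$ increases and $\psi(k)/k^{d+1}$ decreases. Since $3^d\ge3(d+1)$, it follows that

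$$\psi(K)\le Ch,\qquad\text{and}\qquad\psi(K)\ge3h\ \text{ if }K<n .\tag{5}$$

**Corollary 4.5** *There is $C_1=C_1(d)\ge1$ such that every $f$ of order at most $d$ satisfies $\Pr\big(|f(\mathbf X)|>C_1N_K(f)\big)\le\varepsilon^3$.*

**Proof** If $K=n$, then $|f|\le N_K(f)$ everywhere. Otherwise apply Theorem 4.4 with $q=3h$, followed by Markov's inequality. ∎

## 5 Existence of a Small Patch

A patch that gives $\Delta$ a large mean need not determine its sign, since the fluctuations may be as large as the mean. In this section we enlarge such a patch until no further small patch can move the mean appreciably.

The argument adapts the block sensitivity bound of (Nisan and Szegedy 1994) and the degree reduction of Nisan and Smolensky described in (Buhrman and de Wolf 2002). We write $f_\rho(\mathbf x)=f(\mathbf x^\rho)$.

**Lemma 5.1** *For every $0<\gamma\le1$ there is $T=T(d,\gamma)$ with the following property. If $\Delta\not\equiv0$ has order at most $d$ and $k\ge d$ is an integer, then some patch $\rho$ satisfies*

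$$|\rho|\le2Tk,\qquad\Delta[\rho]\ne0,\qquad N_k\big(\Delta_\rho-\Delta[\rho]\big)\le\gamma\,|\Delta[\rho]| .$$

**Proof** By Lemma 4.1(ii), there is $\Gamma=\Gamma(d)\ge1$ such that $N_{2l}(\Delta)\le\Gamma N_l(\Delta)$ for all $l\ge d$. We choose tolerances $\eta_1,\dots,\eta_d\in(0,1]$ below, depending only on $d$ and $\gamma$. Put

$$t_j=\lceil4d^2\Gamma/\eta_j\rceil,\qquad T=t_1+\dots+t_d .$$

Start with a patch $\rho$ attaining $N_{Tk}(\Delta)$, which is positive by Lemma 4.1(ii). After dividing $\Delta$ by a nonzero constant, we have $\Delta[\rho]=1$ and $N_{2Tk}(\Delta)\le\Gamma$. We perform rounds $j=d,d-1,\dots,1$. Round $j$ will add at most $(t_j-1)k$ features to $\rho$ and will not decrease $\Delta[\rho]$.

In round $j$, let $f=\Delta_\rho$ for the current patch $\rho$. Take a maximal family of patches $\omega_1,\omega_2,\dots$ of size at most $k$, with domains disjoint from each other and from $S(\rho)$, such that

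$$|f[\omega_l]-\mathbb Ef|>\eta_j .$$

We claim that the family has fewer than $t_j$ members. Otherwise, among its first $t_j$ members, select at least half for which $f[\omega_l]-\mathbb Ef$ has the same sign. Keep each selected patch independently with probability $s$, and let $\varphi(s)$ be the expected value of $f[\cdot]$ at their union.

By (1), $\varphi$ is a polynomial of degree at most $d$. Since $|\rho|+t_jk\le2Tk$, it is bounded by $\Gamma$ on $[0,1]$. A. A. Markov's inequality for polynomials then gives $|\varphi'(0)|\le2d^2\Gamma$. But $\varphi'(0)$ is the sum of the selected differences, so $|\varphi'(0)|>t_j\eta_j/2\ge2d^2\Gamma$. This contradiction proves the claim.

Let $U$ be the union of the domains in the family, and let $\bar f$ be $f$ averaged over the features in $U$. By maximality, $N_k(\bar f-\mathbb Ef)\le\eta_j$. The number $\Delta[\rho]$ is an average of $\Delta[\rho\cup\alpha]$ over the assignments $\alpha$ to $U$. Choose $\alpha$ with $\Delta[\rho\cup\alpha]\ge\Delta[\rho]$, and end the round with the patch $\rho\cup\alpha$.

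After $\alpha$ is applied, a component $f_I$ has order less than $j$ if $|I|<j$, or if $|I|=j$ and $I$ meets $U$. Therefore

$$(f_\alpha)^{\ge j}=\bar f^{\,=j}+\big((f^{\ge j+1})_\alpha\big)^{\ge j}.$$

Both parts of Lemma 4.1, together with $|\alpha|+k\le t_jk$, now give

$$N_k\big((f_\alpha)^{\ge j}\big)\le C_2\Big(\eta_j+\eta_j^{-d}N_k\big(f^{\ge j+1}\big)\Big),\tag{6}$$

where $C_2\ge1$ depends only on $d$.

Choose $\eta_1=\gamma/(2C_2)$ and $\eta_{j+1}=\eta_j^{d+1}/(2C_2)$. In round $d$ we have $f^{\ge d+1}=0$. Downward induction using (6) shows that $N_k\big((\Delta_\rho)^{\ge j}\big)\le2C_2\eta_j$ at the end of round $j$. After round $1$, we have $N_k(\Delta_\rho-\Delta[\rho])\le\gamma$ and $\Delta[\rho]\ge1$, as required. ∎

**Proof of Theorem 2.2(a)** Apply Lemma 5.1 with $k=K$ and $\gamma=1/(2C_1)$. The resulting patch has size at most $8T\kappa$. By Corollary 4.5, with probability at least $1-\varepsilon^3$,

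$$|\Delta(\mathbf X^\rho)-\Delta[\rho]|\le\tfrac12|\Delta[\rho]| .$$

On this event $F(\mathbf X^\rho)$ equals the sign of $\Delta[\rho]$. ∎

## 6 A Forest with No Small Patch

In this section we prove the lower bound, using random coefficients in the manner of Kahane, Salem and Zygmund (Kahane 1985).

**Proof of Theorem 2.2(b)** Encode the features as signs $y_i=2x_i-1$. Choose disjoint groups $V_1,\dots,V_d$ of $m=\lfloor n/d\rfloor$ features each, and let

$$P(y)=\sum_{i_1\in V_1,\dots,i_d\in V_d}a_{i_1\dots i_d}\,y_{i_1}\cdots y_{i_d}=\sum_{i\in V_1}y_i\,g_i(y),$$

where all coefficients are $\pm1$ and the $g_i$ do not involve $V_1$. Each monomial, with its coefficient, is the vote of a complete decision tree of depth $d$. Thus $\Delta=P$ defines a majority vote forest.

Let $k=\lfloor\tau\kappa\rfloor$, where $\tau\le1/(8d)$ will be chosen small. Then $k\le m/4$. We claim that the coefficients can be chosen with the following two properties, in which $\lambda>0$ and $C$ depend only on $d$.

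(i) If $y\in\{-1,0,1\}^n$ has at least $m/2$ nonzero entries in each group, then $|g_i(y)|\ge b:=\lambda m^{(d-1)/2}$ for at least $m/2$ indices $i\in V_1$.

(ii) If $u$ is $k$-sparse, $y$ is $K$-sparse and their supports are disjoint, then $|P(u+y)-P(y)|\le C\sqrt{\tau n^dh}$.

Choose the coefficients independently and uniformly. For a fixed $y$ as in (i), the $g_i(y)$ are independent sums of at least $(m/2)^{d-1}$ random signs. For large $n$, each has absolute value below $b$ with probability at most $C\lambda$. Hence (i) fails with probability at most $3^n2^m(C\lambda)^{m/2}$, which is less than $1/4$ for small $\lambda$.

The difference in (ii) is a sum of at most $k(2K)^{d-1}$ independent signs, and there are at most $(2en/K)^{2K}$ pairs $(u,y)$. By Hoeffding's inequality, with probability at least $3/4$ all these differences have absolute value at most

$$C\sqrt{kK^d\ln(en/K)}=C\sqrt{(k/K)\,n^d\,\psi(K)} .$$

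By (5), this gives (ii). Fix coefficients with both properties.

Now let $|\rho|\le k$, and let $Y$ be the sign encoding of $\mathbf X$ with the entries in $S(\rho)$ replaced by zeros. For each sign vector $u$ on $S(\rho)$, property (ii) bounds $N_K$ of the function $P(u+Y)-P(Y)$. Corollary 4.5 gives

$$\Pr\big(|P(u+Y)-P(Y)|>t\big)\le\varepsilon^3,\qquad t=C\sqrt{\tau n^dh}.$$

This applies to the values prescribed by $\rho$ and, by independence, to the original values of $\mathbf X$ on $S(\rho)$. Outside an event of probability $2\varepsilon^3\le\varepsilon/8$, both $\Delta(\mathbf X)$ and $\Delta(\mathbf X^\rho)$ are therefore within $t$ of $P(Y)$.

It remains to bound the tails of $P(Y)$ from below. Let $N=2\lfloor m/8\rfloor$, and let $W$ be a sum of $N$ independent signs. Conditionally on the entries outside $V_1$, property (i) shows that $P(Y)$ is a linear form in random signs with at least $N$ coefficients of absolute value at least $b$.

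By (Erdős 1945), such a form falls in an open interval of length $2lb$, for an integer $l\ge1$, with probability at most $2^{-N}$ times the sum of the $l$ largest binomial coefficients of order $N$. This quantity is at most $\Pr(|W|\le l)$. Take $l=\lfloor t/b\rfloor+1$, and let $s$ be the least even integer above $l$. Since $P(Y)$ is symmetrically distributed,

$$\Pr(P(Y)>t)=\Pr(P(Y)<-t)\ge\Pr(W\ge s),\qquad s\le C\sqrt{\tau hN}.$$

For small $\tau$ and large $n$, we have $\Pr(W\ge s)\ge3\varepsilon/2$, as the following two cases show.

- If $h\le8$, the central limit theorem gives $\Pr(W\ge s)\ge3/8\ge3\varepsilon/2$.
- If $8<h\le n$, then $s\le N/4$ and $4s^2/N\le h/2$. For even $N$ and even $s\le N/4$, one has $\Pr(W\ge s)\ge\frac1{15}e^{-4s^2/N}$ (Matoušek and Vondrák 2008, Proposition 7.3.2). This is at least $e^{-h/2}/15\ge3\varepsilon/2$.

Consequently, for each class $c$,

$$\Pr\big(F(\mathbf X)=F(\mathbf X^\rho)=c\big)\ge\frac{3\varepsilon}2-\frac\varepsilon8>\varepsilon .$$

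Finally, the two classes are equally likely. The bound of Erdős, with $l=1$ and the empty patch, gives $\Pr(\Delta(\mathbf X)=0)\le C/\sqrt n$. Each class therefore has probability at least $1/3$. ∎

## 7 Variants of the Basic Problem

The problem suggested by Bonates and Morais Neto concerns a finite set of observations, all of which must be reversed. The dependence on $\varepsilon$ in Theorem 2.2 lets us treat this version for randomly drawn data.

**Corollary 7.1** *Fix $d\ge2$, let $n$ be large, and let $D$ consist of $p$ independent copies of $\mathbf X$, where $n^2\le p\le2^n$.*

*(a) Under the hypotheses of Theorem 2.2(a), there is a patch of size $O_d(\kappa(\ln p))$, chosen without seeing $D$, that gives all observations of $D$ the same class with probability at least $0.99$.*

*(b) For some majority vote forest of depth $d$ and uniform $\mathbf X$, the following holds with probability $1-o(1)$. Every patch that reverses all observations of $D$ in one of the two classes has size $\Omega_d(\kappa(\ln p))$.*

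**Proof** For (a), take $\varepsilon=1/(100p)$ and use a union bound over $D$.

For (b), take $\varepsilon=2n/p$. A given patch of size at most $\tau\kappa(h)$ reverses all observations of a given class with probability at most $(1-\varepsilon)^p\le e^{-2n}$. There are at most $2\cdot3^n$ pairs of a patch and a class.

In both cases $h$ is within a constant factor of $\ln p$, so $\kappa(h)=\Theta(\kappa(\ln p))$. ∎

When $p=n^a$ for a fixed $a\ge2$, the logarithms cancel and the answer is $\Theta(n^{d/(d+1)})$.

Three examples show that the restrictions in Theorem 2.2(a) are needed.

*The class cannot be prescribed.* Let $\Delta=n-(\sum_iy_i)^2$, which has order two, and let $\mathbf X$ be uniform. Consider a patch of size at most $n/2$. By symmetry, assume that its signs have nonnegative sum. For large $n$, with probability greater than $0.03$, the free signs sum to more than $\sqrt n$ and the original signs on $S(\rho)$ have nonnegative sum. Such an observation is negative both before and after patching.

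*Independence cannot simply be dropped.* Let $\Delta=\sum_iy_i$, and let $\mathbf X$ be all zeros or all ones with equal probability. Reversing either class requires more than $n/2$ features.

*The length bound cannot simply be dropped.* Rules of length $n$ can express parity. On uniform data, no patch of size less than $n$ then reverses a class up to any $\varepsilon<1/4$.

## 8 Conclusions

For independent features and rules of a fixed maximum length $d\ge2$, we determined the worst-case size of a patch that reverses one of the two classes, up to a factor depending on $d$, for large $n$ and $e^{-n}\le\varepsilon\le1/4$. For constant error this size is sublinear in $n$, whatever the number of rules and their weights. It is nevertheless polynomially larger than the $O(\sqrt n)$ changes that suffice for typical individual observations of a balanced classifier.

Two questions remain open. Our proof starts from a patch that maximizes the absolute mean of $\Delta$, and it does not give an efficient algorithm for finding a patch of the guaranteed size. The constant in Lemma 5.1 also grows quickly with $d$, so the sharp answer for rule lengths that grow with $n$ is not determined here.

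## References

Ben-Eliezer, I.; Lovett, S.; and Yadin, A. 2009. Polynomial Threshold Functions: Structure, Approximation and Pseudorandomness. arXiv:0911.3473.

Bonates, T. O., and Morais Neto, J. W. V. Reversing the Classification of Weighted Rule Ensembles.

Brown, T. B.; Mané, D.; Roy, A.; Abadi, M.; and Gilmer, J. 2017. Adversarial Patch. arXiv:1712.09665.

Buhrman, H., and de Wolf, R. 2002. Complexity Measures and Decision Tree Complexity: A Survey. *Theoretical Computer Science* 288(1):21–43.

Carrizosa, E.; Ramírez-Ayerbe, J.; and Romero Morales, D. 2024. Mathematical Optimization Modelling for Group Counterfactual Explanations. *European Journal of Operational Research* 319(2):399–412.

de la Peña, V. H., and Giné, E. 1999. *Decoupling: From Dependence to Independence*. Springer.

Diochnos, D. I.; Mahloujifar, S.; and Mahmoody, M. 2018. Adversarial Risk and Robustness: General Definitions and Implications for the Uniform Distribution. In *NeurIPS*.

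Erdős, P. 1945. On a Lemma of Littlewood and Offord. *Bulletin of the AMS* 51:898–902.

Erdős, P., and Spencer, J. 1974. *Probabilistic Methods in Combinatorics*. Academic Press.

Harsha, P.; Klivans, A.; and Meka, R. 2009. Bounding the Sensitivity of Polynomial Threshold Functions. arXiv:0909.5175.

Kabanets, V.; Kane, D. M.; and Lu, Z. 2017. A Polynomial Restriction Lemma with Applications. In *STOC*.

Kahane, J.-P. 1985. *Some Random Series of Functions*, 2nd edition. Cambridge University Press.

Kahn, J.; Kalai, G.; and Linial, N. 1988. The Influence of Variables on Boolean Functions. In *FOCS*.

Kang, R. J.; Patel, V.; and Regts, G. 2016. Discrepancy and Large Dense Monochromatic Subsets. arXiv:1610.06359.

Lodi, A., and Ramírez-Ayerbe, J. 2024. One-for-many Counterfactual Explanations by Column Generation. arXiv:2402.09473.

Matoušek, J., and Vondrák, J. 2008. *The Probabilistic Method*. Lecture notes, Charles University.

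McDiarmid, C. 1989. On the Method of Bounded Differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Montgomery-Smith, S. J. 1990. The Distribution of Rademacher Sums. *Proceedings of the AMS* 109:517–522.

Nisan, N., and Szegedy, M. 1994. On the Degree of Boolean Functions as Real Polynomials. *Computational Complexity* 4:301–313.
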